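\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Tr}{\operatorname{\mathsf{Tr}}}
\newcommand{\dist}{\operatorname{\mathsf{dist}}}
\newcommand{\sd}{\sigma_{\mathrm{d}}}
\newcommand{\sch}{\sigma_{\mathrm{c}}}
\newcommand{\Nr}{N_{\mathrm{r}}}
\newcommand{\Nt}{N_{\mathrm{t}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\bDel}{\mathbf{\Delta}}

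\begin{document}

\title{Short Proofs of the Error Bounds for One-shot Distributed Principal Component Analysis over Analog MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In one-shot \emph{distributed principal component analysis} (DPCA), a server estimates a subspace from noisy copies held by $K$ devices. Chen, Larsson and Huang studied this problem for uncoded transmission over MIMO fading channels. Their main result is a pair of asymptotic $1/K$ bounds on the \emph{mean square subspace distance} (MSSD), with leading constant $2$ for a coherent estimator and $4$ for a blind one. We give short, self-contained proofs of both bounds without manifold perturbation theory. The coherent bound reduces to the distance from a point to a random line, and turns out to hold for every $K$ and every noise level. The blind bound follows from one block row of the eigenvector equation, used once for a single received symbol and once for the aggregate. This argument is uniform in $K$ and lowers the constant from $4$ to $2+o(1)$ as the noise vanishes.
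\end{abstract}

\section{Introduction}

When a dataset is spread over many devices, its \emph{principal components} (PCs) can be estimated in a single round of communication: each device reports a local subspace, and a server merges the reports~\cite{FWWZ}. Chen, Larsson and Huang~\cite{CLH} proposed a wireless version of this one-shot DPCA in which the reports cross a \emph{multiple-input-multiple-output} (MIMO) channel as uncoded analog matrices. They designed a \emph{coherent} estimator, which uses receive \emph{channel state information} (CSI), and a \emph{blind} one, which does not.

Their main result is that both estimators obey the same error scaling law. Consider $M$ PCs in $\mathbb{R}^N$, $K$ devices, $\Nr$ receive antennas with $2\Nr-M>1$, and data and receiver noise variances $\sd^2$ and $\sch^2$. Put
\begin{equation}\label{eq:eps}
\epsilon=\sd^2+\frac{\sch^2}{2\Nr-M-1}.
\end{equation}
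Theorems 2 and 4 of~\cite{CLH} state that, as $K\to\infty$ and $\sd,\sch\to0$, the MSSD is asymptotically at most
\begin{equation}\label{eq:target}
\frac{2M(N-M)}{K}\,\epsilon\quad\text{(coherent)},\qquad
\frac{4M(N-M)}{K}\,\epsilon\quad\text{(blind)}.
\end{equation}

The derivation in~\cite{CLH} is the only one of \eqref{eq:target} that we know. It rests on a perturbation expansion on the Grassmann manifold taken from~\cite{Chikuse}. The coherent case also uses a concavity theorem for matrix harmonic means. The blind case replaces each received subspace by its zero-forced counterpart, an approximation supported by simulation. It then applies a variant of the Davis--Kahan theorem~\cite{DK} and expands the distances between all pairs of devices. In both cases the remainder terms are dropped before expectations are taken.

The blind estimator averages projection matrices, a rule analyzed for ordinary sample data by Fan, Wang, Wang and Zhu~\cite{FWWZ}. They separate bias from variance and use concentration inequalities and a higher-order Davis--Kahan expansion, obtaining rates with unspecified constants. For the same rule, Zheng and Tang~\cite{ZT} derive expansions and normal approximations, and Li, Zhang and Zhou~\cite{LZZ} compute the asymptotic variance in a high-dimensional spiked model by random matrix theory. We borrow two ideas from earlier work: the sign symmetry that removes the bias in~\cite{FWWZ} and~\cite{CLH}, and the block eigenvector equation on which the classical subspace bounds~\cite{DK} are built. Working with exact identities in place of perturbation series is also the approach of Rei{\ss} and Wahl~\cite{RW} to centralized PCA.

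The contributions of this paper are the following.
\begin{itemize}
\item \emph{Coherent Estimation:} Conditioning on all rows but one turns the subspace error into the distance from a point to a random line, which is bounded in polar coordinates. No limit is taken, so the first bound in \eqref{eq:target} holds for all $K$, $\sd$ and $\sch$ (Theorem~\ref{thm:coh}).
\item \emph{Blind Estimation:} One elementary inequality (Lemma~\ref{lem:block}) controls both the error of a single received symbol and the error after averaging. It replaces the expansion, the zero-forcing approximation, the Davis--Kahan theorem and the sum over pairs. The second bound in \eqref{eq:target} follows, with $2+o(1)$ in place of $4$ and uniformly in $K$ (Theorem~\ref{thm:blind}).
\end{itemize}
Beyond basic linear algebra and Gaussian calculations, the proofs use only the variational characterization of PCA and dominated convergence. No lemma of~\cite{CLH} is assumed.

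Section~\ref{sec:model} fixes the model. Sections~\ref{sec:coh} and~\ref{sec:blind} treat the coherent and blind estimators, Section~\ref{sec:ext} covers other array sizes, and Section~\ref{sec:end} concludes. The four lemmas are proved in the Appendix.

\section{Models and Metrics}\label{sec:model}

We write $\|\cdot\|$ for the Frobenius (or Euclidean) norm, $\|\cdot\|_{\mathrm{op}}$ for the spectral norm, and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The dimensions $M<N$ and $\Nr$ are fixed, with $2\Nr-M>1$, and $\sd,\sch\ge0$ are not both zero.

\subsection{Distributed Principal Component Analysis}

The ground truth is the row space $\mathsf{span}(\bU)$ of a matrix $\bU\in\mathbb{R}^{M\times N}$ with orthonormal rows. Device $k$ holds $\bU+\bZ_k$, where $\bZ_k$ has i.i.d.\ $\mathcal{N}(0,\sd^2)$ entries.

For a positive semidefinite $N\times N$ matrix $\bA$, the rows of $\mathcal{S}_M(\bA)$ are orthonormal eigenvectors for its $M$ largest eigenvalues, with ties broken by any measurable rule. We recall the variational characterization of PCA~\cite{KyFan}: among $N\times p$ matrices $\bV$ with orthonormal columns, $\Tr(\bV^\top\bA\bV)$ is maximized by eigenvectors for the $p$ largest eigenvalues and minimized by eigenvectors for the $p$ smallest.

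\subsection{Analog MIMO Communication}

Until Section~\ref{sec:ext}, each device has $\Nt=M$ antennas. With real and imaginary parts stacked as in \cite[Eq.~(5)]{CLH}, the server receives
\begin{equation}\label{eq:model}
\bY_k=\bH_k(\bU+\bZ_k)+\bW_k,\qquad k=1,\dots,K.
\end{equation}
Here $\bH_k\in\mathbb{R}^{2\Nr\times M}$ has i.i.d.\ $\mathcal{N}(0,1)$ entries, $\bW_k$ has i.i.d.\ $\mathcal{N}(0,\sch^2)$ entries, and all the $\bH_k,\bZ_k,\bW_k$ are independent. Let $\bH_k^+=(\bH_k^\top\bH_k)^{-1}\bH_k^\top$. Given $\bH_k$, the columns of $\bH_k^+\bY_k-\bU=\bZ_k+\bH_k^+\bW_k$ are i.i.d.\ $\mathcal{N}(\mathbf{0},\bSig_k)$, where
\[
\bSig_k=\sd^2\bI_M+\sch^2(\bH_k^\top\bH_k)^{-1}.
\]

We need two standard facts about the channel:
\begin{equation}\label{eq:channel}
\E\Tr\bSig_k=M\epsilon,\qquad \|\bH_k^+\|\,(1+\|\bH_k\|)\in L^2.
\end{equation}
For the first, a diagonal entry of $(\bH_k^\top\bH_k)^{-1}$ is the inverse squared distance from one column of $\bH_k$ to the span of the others. It is therefore distributed as $1/\chi^2_{2\Nr-M+1}$ and has mean $1/(2\Nr-M-1)$. In particular, $\|\bH_k^+\|\in L^2$. For the second, $\kappa=\|\bH_k^+\|\|\bH_k\|$ depends only on $\bH_k/\|\bH_k\|$, which is independent of $\|\bH_k\|$. Hence $\E\kappa^2\cdot\E\|\bH_k\|^{-2}=\E\|\bH_k^+\|^2<\infty$.

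\subsection{PC Error Metric}

\begin{Definition}[Mean square subspace distance]
\emph{For an estimate $\tilde\bU$ with $M$ orthonormal rows, let $d(\tilde\bU,\bU)=\|\tilde\bU^\top\tilde\bU-\bU^\top\bU\|$. The MSSD is $d_{\mathrm{ms}}(\tilde\bU,\bU)=\E\,d^2(\tilde\bU,\bU)$, averaged over noise and channels.}
\end{Definition}

Let $u_1,\dots,u_M$ be the rows of $\bU$, and let the columns of $\bV$ be an orthonormal basis of $\mathsf{span}(\tilde\bU)^\perp$. Expanding the square gives
\begin{equation}\label{eq:metric}
\tfrac12d^2(\tilde\bU,\bU)=M-\|\bU\tilde\bU^\top\|^2=\|\bU\bV\|^2=\sum_{i=1}^M\dist^2\big(u_i,\mathsf{span}(\tilde\bU)\big).
\end{equation}

\section{PC Estimation for Coherent MIMO Receivers}\label{sec:coh}

\subsection{The Coherent PC Estimator}

The estimator of \cite[Theorem~1]{CLH} is
\[
\tilde\bU_{\mathrm{coh}}=\mathcal{S}_M(\bJ^\top\bJ),\qquad \bJ=\frac1K\sum_{k=1}^K\bSig_k^{-1}\bH_k^+\bY_k,
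\]
so the estimated subspace is the row space of $\bJ$. We recall why it maximizes the likelihood. Since $\bU\bU^\top=\bI_M$, the log-likelihood of $\{\bH_k^+\bY_k\}$ given the channels is $K\Tr(\bU^\top\bJ)$ plus a constant. If $\bJ=\sum_i\lambda_ia_ib_i^\top$ is a singular value decomposition, then $\Tr(\bU^\top\bJ)=\sum_i\lambda_ia_i^\top\bU b_i\le\sum_i\lambda_i$, with equality at $\bU=\sum_ia_ib_i^\top$.

\subsection{Error Performance Analysis}

The error of a row space under Gaussian noise has a bound with no remainder term.

\begin{Lemma}\label{lem:gauss}
\emph{Let $\bDel\in\mathbb{R}^{M\times N}$ have i.i.d.\ $\mathcal{N}(\mathbf{0},\bC)$ columns, with $\bC$ positive definite. If $\mathsf{span}(\tilde\bU)=\mathsf{span}(\bU+\bDel)$, then
\[
\E\,d^2(\tilde\bU,\bU)\le2(N-M)\Tr\bC.
\]}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

\begin{Theorem}[Error of Coherent PC Estimation]\label{thm:coh}
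\emph{For every $K\ge1$ and all noise levels,
\[
d_{\mathrm{ms}}(\tilde\bU_{\mathrm{coh}},\bU)\le\frac{2M(N-M)}{K}\left(\sd^2+\frac{\sch^2}{2\Nr-M-1}\right).
\]}
\end{Theorem}
\begin{proof}
Condition on the channels and put $\bC=(\sum_k\bSig_k^{-1})^{-1}$. The matrix $\bJ$ has the same row space as $K\bC\bJ=\bU+\bDel$, where the columns of $\bDel$ are i.i.d.\ centered Gaussian with covariance $\sum_k\bC\bSig_k^{-1}\bC=\bC$. These weights do at least as well as equal weights (the Gauss--Markov inequality), because
\[
\frac1{K^2}\sum_k\bSig_k-\bC=\sum_k\Big(\frac{\bSig_k}{K}-\bC\Big)\bSig_k^{-1}\Big(\frac{\bSig_k}{K}-\bC\Big)\succeq\mathbf{0}.
\]
By Lemma~\ref{lem:gauss}, the conditional mean of $d^2$ is at most $2(N-M)K^{-2}\sum_k\Tr\bSig_k$. Now average over the channels using \eqref{eq:channel}.
\end{proof}

\section{PC Estimation for Blind MIMO Receivers}\label{sec:blind}

\subsection{The Blind PC Estimator}

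Let $\bP_k$ be the orthogonal projection onto the row space of $\mathcal{S}_M(\bY_k^\top\bY_k)$. It is almost surely unique, since $\bY_k$ has a density if $\sch>0$ and has rank $M$ if $\sch=0$. The estimator of \cite[Theorem~3]{CLH}, obtained there by approximating the likelihood, is
\[
\tilde\bU_{\mathrm{bl}}=\mathcal{S}_M(\bJ'),\qquad\bJ'=\frac1K\sum_{k=1}^K\bP_k.
\]
It is the centroid of the received subspaces, because it minimizes $\sum_k\|\tilde\bU^\top\tilde\bU-\bP_k\|^2=2KM-2K\Tr(\tilde\bU\bJ'\tilde\bU^\top)$.

\subsection{Error Performance Analysis}

The noise distributions and the metric are invariant under orthogonal changes of coordinates in $\mathbb{R}^N$, so we take $\bU=[\bI_M\ \mathbf{0}]$. Partition each positive semidefinite $N\times N$ matrix $\bA$ into blocks $\bA_{ij}$, with $\bA_{11}$ of size $M\times M$, and define
\[
r(\bA)=\tfrac1{\sqrt2}\,d(\mathcal{S}_M(\bA),\bU).
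\]
By \eqref{eq:metric}, $r(\bA)\le\sqrt M$. The analysis rests on the following inequality.

\begin{Lemma}\label{lem:block}
\emph{If $\bA$ is positive semidefinite and $\bA_{11}$ is invertible, then
\[
r(\bA)\le\|\bA_{11}^{-1}\bA_{12}\|+r(\bA)\,\|\bA_{11}^{-1}\|_{\mathrm{op}}\Tr\bA_{22}.
\]}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

Taking $\bA=\bY_k^\top\bY_k$ bounds the error $r_k=r(\bY_k^\top\bY_k)$ of a single symbol.

\begin{Lemma}\label{lem:one}
\emph{As $\sd,\sch\to0$, we have $\|r_1\|_{L^2}\le\sqrt{M(N-M)\epsilon}+o(\sqrt\epsilon)$ and $\|r_1^2\|_{L^2}=o(\sqrt\epsilon)$.}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

Taking $\bA=\bJ'$ shows that averaging divides this error by $\sqrt K$.

\begin{Lemma}\label{lem:avg}
\emph{If $\mu=\E\,r_1^2<1/2$, then for every $K\ge1$,
\[
\|r(\bJ')\|_{L^2}\le\frac{\|r_1\|_{L^2}+2\sqrt M\,\|r_1^2\|_{L^2}}{(1-2\mu)\sqrt K}.
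\]}
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

\begin{Theorem}[Error of Blind PC Estimation]\label{thm:blind}
\emph{As $\sd,\sch\to0$ at any relative rate,
\[
d_{\mathrm{ms}}(\tilde\bU_{\mathrm{bl}},\bU)\le\frac{(2+o(1))\,M(N-M)}{K}\left(\sd^2+\frac{\sch^2}{2\Nr-M-1}\right),
\]
where the $o(1)$ term does not depend on $K$ or $\bU$. In particular, there is $\sigma_0=\sigma_0(M,N,\Nr)>0$ such that $d_{\mathrm{ms}}(\tilde\bU_{\mathrm{bl}},\bU)\le4M(N-M)\epsilon/K$ for all $K\ge1$ and all $\sd,\sch\le\sigma_0$.}
\end{Theorem}
\begin{proof}
The MSSD equals $2\|r(\bJ')\|_{L^2}^2$. Lemma~\ref{lem:one} does not involve $K$ and gives $\mu\to0$. Substitute it into Lemma~\ref{lem:avg}.
\end{proof}

\begin{Remark}[Role of the Off-diagonal Block]
\emph{The argument in~\cite{CLH} starts from $d(\tilde\bU_{\mathrm{bl}},\bU)\le2\|\bJ'-\bU^\top\bU\|$. At fixed noise the right side does not vanish as $K\to\infty$, because $\Tr\bJ'_{22}\to\mu>0$. In Lemma~\ref{lem:block} that block is multiplied by the error itself and can be absorbed into the left side. The leading term is then $\bJ'_{12}$, which has mean zero. This is why Theorem~\ref{thm:blind} needs no relation between $K$ and the noise level.}
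\end{Remark}

\begin{Remark}[Coherent vs.\ Blind]
\emph{The bounds of Theorems~\ref{thm:coh} and~\ref{thm:blind} agree to first order, so the factor of two in \eqref{eq:target} does not measure the value of receive CSI. Both are upper bounds, and we do not claim that the two errors are equal.}
\end{Remark}

\section{Extension to PCs with Arbitrary Dimensions}\label{sec:ext}

The proofs use only that the channels are i.i.d., have full column rank, and satisfy \eqref{eq:channel} with $\epsilon=\sd^2+\sch^2\,\E\|\bH_1^+\|^2/M$. They therefore cover both schemes of \cite[Section~V]{CLH}.

If $\Nt>M$, precoding by a matrix with orthonormal columns, chosen independently of the channel, gives model \eqref{eq:model} again. If $\Nt<M$, the rows are sent in groups of sizes $M_1,\dots,M_L\le\Nt$ over independent channels, and we require only $2\Nr-M_l>1$ for each $l$. Then $\bH_k$ is block diagonal with independent Gaussian blocks. The first computation after \eqref{eq:channel} applies block by block, and the second is unchanged. Both theorems hold with \eqref{eq:eps} replaced by
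\[
\epsilon=\sd^2+\frac{\sch^2}{M}\sum_{l=1}^L\frac{M_l}{2\Nr-M_l-1}.
\]

\section{Concluding Remarks}\label{sec:end}

The error bounds of Chen, Larsson and Huang follow from a one-dimensional Gaussian integral in the coherent case and from the eigenvector equation in the blind case. The coherent bound needs no asymptotic regime, and the blind bound needs only small noise. Since Lemma~\ref{lem:one} uses dominated convergence, our proof gives no numerical value for the threshold $\sigma_0$. Lemma~\ref{lem:avg} is explicit, however, so any numerical bounds on $\E\,r_1^2$ and $\E\,r_1^4$ with $\E\,r_1^2<1/2$ yield a bound for all $K$.

\appendices

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

We first show that for $m\ge2$, $u\in\mathbb{R}^m$ and $x=u+g$ with $g\sim\mathcal{N}(0,c\,\bI_m)$,
\begin{equation}\label{eq:line}
\E\dist^2(u,\mathbb{R}x)\le(m-1)c.
\end{equation}
By scaling, take $c=1$. Write $x=\rho\theta$, with $\rho\in\mathbb{R}$ and $\theta$ in a fixed unit hemisphere. Put $a=\langle u,\theta\rangle$ and $\xi=\langle g,\theta\rangle=\rho-a$. Since $u=x-g$,
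\[
\dist^2(u,\mathbb{R}x)=\dist^2(g,\mathbb{R}x)=\|g\|^2-\xi^2,
\]
so it suffices to show $\E\xi^2\ge1$. We have $\mathrm{d}x=|\rho|^{m-1}\mathrm{d}\rho\,\mathrm{d}\theta$ and $\|x-u\|^2=\xi^2+\|u\|^2-a^2$. Hence, given $\theta$, the density of $|\xi|$ at $t\ge0$ is proportional to $w(t)e^{-t^2/2}$, where $w(t)=|a+t|^{m-1}+|a-t|^{m-1}$. The function $w$ is even and convex, so it is nondecreasing on $[0,\infty)$. As $\int_0^\infty(t^2-1)e^{-t^2/2}\,\mathrm{d}t=0$,
\[
\int_0^\infty(t^2-1)\,w(t)\,e^{-t^2/2}\,\mathrm{d}t=\int_0^\infty(t^2-1)\big(w(t)-w(1)\big)e^{-t^2/2}\,\mathrm{d}t\ge0.
\]
Thus $\E[\xi^2\mid\theta]\ge1$, which proves \eqref{eq:line}.

For the lemma, multiply $\bU$ and $\bDel$ on the left by an orthogonal matrix so that $\bC=\mathsf{diag}(c_1,\dots,c_M)$. The row spaces are unchanged, and the rows $x_i\sim\mathcal{N}(u_i,c_i\bI_N)$ of $\bU+\bDel$ are now independent. Condition on all rows except $x_i$, and let $\pi$ be the projection onto their orthogonal complement, which has dimension $m=N-M+1$ almost surely. Then $\dist(u_i,\mathsf{span}(\tilde\bU))=\dist(\pi u_i,\mathbb{R}\,\pi x_i)$, whose mean square is at most $(N-M)c_i$ by \eqref{eq:line}. Sum over $i$ and use \eqref{eq:metric}.\hfill$\square$

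\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Let the columns of $\bV$ be the $N-M$ remaining orthonormal eigenvectors of $\bA$, so that $\bA\bV=\bV\bLam$ with $\bLam$ diagonal and nonnegative. Let $\bV_1$ be the first $M$ rows of $\bV$ and $\bV_2$ the rest. By \eqref{eq:metric} and the variational characterization, which compares $\bV$ with the last $N-M$ coordinate vectors,
\begin{equation}\label{eq:var}
r(\bA)=\|\bV_1\|,\qquad\|\bLam\|_{\mathrm{op}}\le\Tr\bLam=\Tr(\bV^\top\bA\bV)\le\Tr\bA_{22}.
\end{equation}
The first block row of $\bA\bV=\bV\bLam$ reads
\[
\bV_1=-\bA_{11}^{-1}\bA_{12}\bV_2+\bA_{11}^{-1}\bV_1\bLam.
\]
Take norms, using \eqref{eq:var} and $\|\bV_2\|_{\mathrm{op}}\le1$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

Drop the device index from the matrices and put $\sigma=\max(\sd,\sch)=O(\sqrt\epsilon)$. Write $\bZ=\sd\bZ_0$ and $\bW=\sch\bW_0$, where $\bZ_0,\bW_0$ are standard Gaussian and do not depend on the noise levels. Split the total noise $\bF=\bH\bZ+\bW=[\bF_1\ \bF_2]$ after column $M$, so that $\bY=[\bH+\bF_1\ \ \bF_2]$. Take $\bA=\bY^\top\bY$, with $\bV$ as in Appendix~\ref{app:block}.

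By \eqref{eq:var}, $\|\bY\bV\|\le\|\bF_2\|$. Since $\bY\bV=\bH\bV_1+\bF\bV$,
\[
r_1=\|\bH^+(\bY\bV-\bF\bV)\|\le2\|\bH^+\|\|\bF\|\le2\sigma T,
\]
where $T=\|\bH^+\|(\|\bH\|\|\bZ_0\|+\|\bW_0\|)$ lies in $L^2$ by \eqref{eq:channel} and independence.

Now fix $(\bH,\bZ_0,\bW_0)$ with $\bH$ of full rank, and let $\sigma\to0$. Then $\bF=O(\sigma)$, so
\[
\bA_{11}\to\bH^\top\bH,\qquad
\bA_{11}^{-1}\bA_{12}=(\bH+\bF_1)^+\bF_2=\bH^+\bF_2+o(\sigma),\qquad
\Tr\bA_{22}=O(\sigma^2).
\]
Lemma~\ref{lem:block} gives $r_1\le\|\bH^+\bF_2\|+o(\sigma)$.

Hence $\max(r_1-\|\bH^+\bF_2\|,0)/\sigma$ and $r_1^2/\sigma$ tend to zero almost surely. Both are at most $2\sqrt M\,T$, so they tend to zero in $L^2$ by dominated convergence. Finally, $\bH^+\bF_2$ consists of $N-M$ columns of $\bZ+\bH^+\bW$, so $\E\|\bH^+\bF_2\|^2=M(N-M)\epsilon$ by \eqref{eq:channel}.\hfill$\square$

\section{Proof of Lemma~\ref{lem:avg}}\label{app:avg}

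By \eqref{eq:metric}, $\Tr\bP_k=M$ and $\bP_k^2=\bP_k$,
\begin{equation}\label{eq:proj}
r_k^2=\Tr\big(\bI_M-(\bP_k)_{11}\big)=\Tr(\bP_k)_{22}\ge\|(\bP_k)_{12}\|^2.
\end{equation}
Put $r=r(\bJ')$ and $s=\frac1K\sum_kr_k^2$. Both $\bI_M-\bJ'_{11}$ and $\bJ'_{22}$ are positive semidefinite with trace $s$. If $s<1$, then $\|(\bJ'_{11})^{-1}\|_{\mathrm{op}}\le1/(1-s)$, and Lemma~\ref{lem:block} gives $(1-2s)r\le\|\bJ'_{12}\|$. The last inequality is trivial if $s\ge1$. Since $r\le\sqrt M$, we always have
\begin{equation}\label{eq:key}
(1-2\mu)\,r\le\|\bJ'_{12}\|+2\sqrt M\,|s-\mu|.
\end{equation}

Negating the last $N-M$ columns of $\bZ_k$ and $\bW_k$ preserves their distribution. It negates the same columns of $\bY_k$, and hence negates $(\bP_k)_{12}$. So $\E(\bP_k)_{12}=\mathbf{0}$, and both $\bJ'_{12}$ and $s-\mu$ are averages of $K$ i.i.d.\ centered terms. Using \eqref{eq:proj},
\[
\|\bJ'_{12}\|_{L^2}\le\frac{\|r_1\|_{L^2}}{\sqrt K},\qquad
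\|s-\mu\|_{L^2}\le\frac{\|r_1^2\|_{L^2}}{\sqrt K}.
\]
Taking $L^2$ norms in \eqref{eq:key} gives the lemma.\hfill$\square$

\end{document}
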